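\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\fin{\hspace*{\fill}$\Diamond$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The M-estimator in a multi-phase random nonlinear model:\\ a short proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Ciuperca (2007) for M-estimation in a nonlinear regression with random design and a known number of jumps. The regression estimators are asymptotically Gaussian, the rescaled change-point estimators converge to the smallest minimizers of compound Poisson processes, and these limits are independent. We describe each change-point by its rank among the design points. The criterion is then, to first order, a quadratic form plus a random walk whose law does not depend on the sample size. One comparison of two values of the criterion gives both rates and identifies both estimators. The proof uses no maximal inequality, no weak convergence of processes and no argmin continuity theorem.
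\end{abstract}

\section{Introduction}
When a regression function jumps and the design is random, the position of the jump can be estimated at the rate $n^{-1}$ and the other parameters at the rate $n^{-1/2}$. The limit criterion for the position is a compound Poisson process, which attains its minimum on a whole interval.

For least squares, this was shown by Chan (1993) for a threshold autoregression and by Li and Ling (2012) for several thresholds. Piecewise constant regression is treated by Kosorok (2008, Section 14.5.1) and by Gr{\o}nneberg et al.\ (2026). For maximum likelihood, see Koul and Qian (2002) and Ciuperca and Dapzol (2008). For a general convex loss, Koul et al.\ (2003) treat two linear phases, and Ciuperca (2007, Theorem 3.2) treats any fixed number of nonlinear phases. This last theorem is our subject.

The proofs known to us follow one plan. The rates are obtained first, from maximal inequalities. The rescaled criterion is then shown to converge in a Skorokhod space, jointly with the score. Finally this convergence is transferred to the smallest minimizer. The last step is delicate, because Skorokhod convergence alone does not suffice. Lan et al.\ (2009) and Seijo and Sen (2011) add convergence of the jump locations, and Ferger and Rosar (2025) work with random closed sets. These general theorems take the rates and the convergence of processes as hypotheses.

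The present proof replaces the three steps by the single inequality (\ref{compare}). It rests on three observations.
\begin{itemize}
\item The errors, read in the order of the design points on either side of a true change-point, generate a random walk whose law is the same for every $n$. All the uniform control that we need on this walk comes from the strong law of large numbers.
\item The convexity lemma can be applied at a random scale, namely the size of the estimation error. It then gives a quadratic expansion before any rate is known, although the model is nonlinear and the loss need not be smooth.
\item At the estimator, a lower bound for the criterion is enough. The loss can therefore be replaced by a Lipschitz minorant.
\end{itemize}
Besides the convexity lemma, the only limit theorems used are the law of large numbers, the central limit theorem and the Poisson limit of the multinomial law.

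Several ingredients are borrowed. The consistency argument is that of Wald (1949), and the minorant is built like the loss of Huber (1964). The splitting of the criterion into a regression part and a change-point part comes from Koul et al.\ (2003) and Ciuperca (2007). Two-sided random walks are the classical limits for a fixed design (Hinkley (1970), Yao and Au (1989)), and responses ordered by the design were studied by Bhattacharya (1974). Comparing an estimator with the minimizer of an approximating quadratic is a standard device (Pollard (1985), van der Vaart (1998, Theorem 5.23)). For convexity arguments at a fixed scale, and for writing the loss as an integral of its derivative, see Pollard (1991), Hjort and Pollard (1993) and Knight (1998).

Section 2 gives the model and compares our assumptions with those of Ciuperca (2007). Several of hers are dropped. One continuity condition, which she uses without listing it, is made explicit. Section 3 proves the theorems, and the two expansions on which they rest are proved in the Appendix.

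\section{Notations and model}
Let $K\ge1$ and let $\Gamma\subset\R^d$ be compact. For $\theta_1=(\alpha_0,\dots,\alpha_K)\in\Gamma^{K+1}$, $\theta_2=(\tau_1,\dots,\tau_K)$ and $\theta=(\theta_1,\theta_2)$, put
$$
f_\theta(x)=\sum_{k=0}^K h_{\alpha_k}(x)\ind_{\tau_k<x\le\tau_{k+1}},\qquad \tau_0=-\infty,\quad\tau_{K+1}=\infty .
$$
The parameter ranges over the compact space $\bar\Omega$ defined by $-\infty\le\tau_1\le\dots\le\tau_K\le\infty$. We observe $(X_i,Y_i)$, where
$$
Y_i=f_{\theta^0}(X_i)+\eps_i,\qquad i=1,\dots,n,
$$
and the $(X_i,\eps_i)$ are independent copies of $(X,\eps)$. The true change-points $\tau_1^0<\dots<\tau_K^0$ are finite, and $\theta_1^0$ is interior to $\Gamma^{K+1}$. We write
$$
d_k^0=h_{\alpha_k^0}(\tau_k^0)-h_{\alpha_{k-1}^0}(\tau_k^0),\qquad \delta_\theta=f_{\theta^0}-f_\theta .
$$
The gradient and the Hessian of $f_\theta$ with respect to $\theta_1$, at $\theta^0$, are denoted by $\dot f$ and $\ddot f$.

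The labels below are those of Ciuperca (2007), except for (B4) and (I). On the random variables we assume:

\smallskip
\noindent{\bf (A1)} $X$ has a positive continuous density $\varphi$ on $\R$;\\
{\bf (A2)} the law of $\eps$ has no atom;\\
{\bf (A3)} $X$ and $\eps$ are independent.

\smallskip
\noindent On the measurable functions $h_\alpha$ we assume:

\smallskip
\noindent{\bf (B1)} $\alpha\mapsto h_\alpha(x)$ is twice continuously differentiable for every $x$;\\
{\bf (B3)} $\sup_{\alpha\in\Gamma}\|\partial^jh_\alpha(x)/\partial\alpha^j\|\le F_j(x)$ with $F_j\in L^2(\varphi)$, for $j=0,1,2$;\\
{\bf (B4)} each $h_\alpha$ is continuous in $x$ at $\tau_1^0,\dots,\tau_K^0$;\\
{\bf (I)} every $d_k^0$ is non-zero and, for $0\le k\le K$, the equality $h_\alpha=h_{\alpha_k^0}$ a.e.\ on $(\tau_k^0,\tau_{k+1}^0)$ implies $\alpha=\alpha_k^0$.

\smallskip
\noindent On the loss $\rho:\R\to\R_+$ we assume:

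\smallskip
\noindent{\bf (C1)} $\rho$ is convex, its right derivative $\psi$ satisfies $\E\psi^2(\eps+y)<\infty$ for all $y$, and $\lambda(y)=\E\psi(\eps+y)$ is strictly increasing with $\lambda(0)=0$;\\
{\bf (C4)} $\lambda'(0)$ exists and is non-zero, hence positive;\\
{\bf (C5)} the laws of $\rho(\eps\pm d_k^0)-\rho(\eps)$ have no atom.

\smallskip
As in the original theorem, $V_0=\E[\dot f(X)\dot f(X)^\top]$ is assumed invertible. We set
$$
{\cal Z}_n=n^{-1/2}\sum_{i=1}^n\dot f(X_i)\psi(\eps_i),\qquad q(w)=\tfrac12\lambda'(0)\,w^\top V_0w .
$$
The criterion is
$$
M_n(\theta)=\sum_{i=1}^n\rho\big(Y_i-f_\theta(X_i)\big)=\sum_{i=1}^n\rho\big(\eps_i+\delta_\theta(X_i)\big).
$$
It is constant in $\tau_k$ between consecutive design points, and the left end point of such an interval is chosen. Thus the M-estimator $\hat\theta_n=(\hat\theta_{1n},\hat\theta_{2n})$ is any measurable minimizer of $M_n$ over $\bar\Omega$ whose finite change-points are design points.

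\medskip
\noindent{\bf Remarks. 1.} Each assumption with an original label is implied by its namesake in Ciuperca (2007). Her (B2), (C2) and (C3) are not used. In particular, it does not matter that the formula of (C2) is missing from the arXiv text.

\noindent{\bf 2.} Her identifiability condition (2) asks for non-zero jumps and for $h_\alpha(\tau_k^0)\ne h_{\alpha'}(\tau_k^0)$ whenever $\alpha\ne\alpha'$. It implies (I), because by (B4) an equality that holds a.e.\ on a phase also holds at a finite end point of that phase.

\noindent{\bf 3.} Continuity in $x$ is absent from her list but is used in her proof, where the difference between $h_{\alpha_k^0}(x)-h_{\alpha_{k-1}^0}(x)$ and $d_k^0$ is bounded by a multiple of $|x-\tau_k^0|$. Without a continuity condition the statement is false. Take $K=1$, $\tau_1^0=0$, $\theta_1^0=(0,1)$, $\rho(x)=x^2$ and standard normal $X$ and $\eps$. Let $h_\alpha(x)=\alpha$ for $x\neq0$ and $h_\alpha(0)=\beta\alpha$, with $\beta>0$. The law of the estimator does not depend on $\beta$. The limit law in Theorem \ref{th2} does: $d_1^0=\beta$, and $\PP[\Pi_{1-}>0]$ is positive but tends to $0$ as $\beta\to\infty$.

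\section{Asymptotic properties}
We begin with the minorant. Let $c=1+\max_k|d_k^0|$, let $\chi(s)=\max(-c,\min(s,c))$, and put
$$
\ell(e,v)=\int_0^v\psi\big(e+\chi(s)\big)\,ds,\qquad L(e)=1+|\psi(e-c)|+|\psi(e+c)| .
$$
Since $\psi$ is non-decreasing, $\ell(e,\cdot)$ is convex and $L(e)$-Lipschitz, and $\ell(e,v)\le\rho(e+v)-\rho(e)$ with equality for $|v|\le c$. By (C1), $\E L^2(\eps)<\infty$ and
\begin{equation}\label{drift}
\E\,\ell(\eps,v)=\int_0^v\lambda(\chi(s))\,ds>0\qquad\text{for } v\ne0 .
\end{equation}
The process $D_n(\theta)=\sum_{i=1}^n\ell(\eps_i,\delta_\theta(X_i))$ therefore satisfies
\begin{equation}\label{minor}
D_n(\theta)\le M_n(\theta)-M_n(\theta^0),\quad\text{with equality if }\max_i|\delta_\theta(X_i)|\le c .
\end{equation}

\subsection{Consistency and rate of convergence}

\begin{theorem}\label{th1}
(i) Under (A1), (A3), (B1), (B3), (B4), (I) and (C1), $\hat\theta_n\to\theta^0$ almost surely.\\
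(ii) Under all the assumptions of Section 2,
$$
n^{1/2}\|\hat\theta_{1n}-\theta_1^0\|=O_\PP(1),\qquad n\|\hat\theta_{2n}-\theta_2^0\|=O_\PP(1).
$$
\end{theorem}

The proof of (ii) gives more than the rates. It identifies the estimators, in relation (\ref{ident}).

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} {\it (i)} Suppose that $f_\theta=f_{\theta^0}$ a.e. If some $\tau_k^0$ were not a change-point of $\theta$, then $f_\theta$ would be continuous at $\tau_k^0$, and (B4) would give $d_k^0=0$. Hence $\theta_2=\theta_2^0$, and then $\theta_1=\theta_1^0$ by (I). With (\ref{drift}), (A1) and (A3), this shows that $\E\,\ell(\eps,\delta_\theta(X))>0$ for every $\theta\ne\theta^0$.

The map $\theta'\mapsto\ell(\eps,\delta_{\theta'}(X))$ is continuous at $\theta$ unless $X$ is a change-point of $\theta$, and it is bounded by the integrable variable $2L(\eps)F_0(X)$. By dominated convergence, each $\theta\ne\theta^0$ has an open neighborhood $U$ such that $\E\inf_{\theta'\in U}\ell(\eps,\delta_{\theta'}(X))>0$. (The infimum is measurable, by right-continuity in the change-points.) Finitely many such sets cover the complement of any open neighborhood of $\theta^0$. By the strong law, almost surely $D_n>0$ on this complement for all large $n$. But $D_n(\hat\theta_n)\le0$ by (\ref{minor}). This proves (i).

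\smallskip
\noindent{\it (ii)} $\bullet$ {\it Ranks.} By (i), there are constants $a_n\to0$ with $n^{1/2}a_n\to\infty$ and $\PP[\|\hat\theta_n-\theta^0\|\le a_n]\to1$. Call $[\tau_k^0-a_n,\tau_k^0+a_n]$ the $k$-th window, and let $W_n$ be the union of the windows. We take $n$ so large that $n^{1/2}a_n\ge1$, the windows are disjoint, and the ball of radius $a_n$ about $\theta_1^0$ lies in $\Gamma^{K+1}$. Label the design points of the $k$-th window as
$$
\dots<X_{k,-1}<X_{k,0}\le\tau_k^0<X_{k,1}<X_{k,2}<\cdots
$$
Let ${\cal V}_n$ be the set of parameters of the form
$$
\theta(w,m)=\big(\theta_1^0+n^{-1/2}w,\ (X_{1,m_1},\dots,X_{K,m_K})\big),
$$
where $\|w\|\le n^{1/2}a_n$ and $m\in\Z^K$ is a vector of existing labels. Write $|m|=\sum_k|m_k|$. With probability tending to 1, $\hat\theta_n=\theta(\hat w,\hat m)\in{\cal V}_n$. Off this event we set $\hat w=0$, $\hat m=0$.

For $\theta=\theta(w,m)\in{\cal V}_n$, put $\sigma_i=d_k^0$ if $\tau_k^0<X_i\le\tau_k$, put $\sigma_i=-d_k^0$ if $\tau_k<X_i\le\tau_k^0$, and put $\sigma_i=0$ if neither holds for any $k$. In these three cases $\delta_\theta(X_i)$ is the value at $X_i$ of $h_{\alpha_k^0}-h_{\alpha_{k-1}}$, of $h_{\alpha_{k-1}^0}-h_{\alpha_k}$, and of some $h_{\alpha_j^0}-h_{\alpha_j}$. So (B3) gives
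\begin{equation}\label{shift}
|\delta_\theta(X_i)-\sigma_i|\le\eta_n+n^{-1/2}\|w\|F_1(X_i),
\end{equation}
where $\eta_n=\max_k\sup_{|x-\tau_k^0|\le a_n}|h_{\alpha_k^0}(x)-h_{\alpha_{k-1}^0}(x)-d_k^0|$ tends to $0$ by (B4).

\smallskip
\noindent$\bullet$ {\it The random walk.} Let $\eps_{k,j}$ be the error attached to $X_{k,j}$. For the $j\in\Z$ that label no design point, let the $\eps_{k,j}$ be auxiliary copies of $\eps$, independent of each other and of the sample. The labels depend only on the design. Hence, by (A3), for every $n$ the array $(\eps_{k,j})$ consists of independent copies of $\eps$ and is independent of the design. Define
$$
S_k(l)=\sum_{0<j\le l}\ell(\eps_{k,j},d_k^0)+\sum_{l<j\le0}\ell(\eps_{k,j},-d_k^0),\qquad S(m)=\sum_{k=1}^KS_k(m_k).
$$
The $S_k$ are independent two-sided random walks on $\Z$, with steps distributed as $\rho(\eps\pm d_k^0)-\rho(\eps)$. Their law does not depend on $n$.

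The steps have positive means by (\ref{drift}), so the strong law gives $\liminf_{|m|\to\infty}S(m)/|m|>0$ a.s. By (C5), the values $S(m)$ are a.s.\ distinct. Consequently $S$ has a unique minimizer $m^*$, and
\begin{equation}\label{gap}
\kappa:=\inf_{m\ne m^*}\frac{S(m)-S(m^*)}{|m-m^*|}>0\quad\text{a.s.}
\end{equation}
The law of $(m^*,\kappa)$ does not depend on $n$, so $m^*$ and $1/\kappa$ are $O_\PP(1)$.

\smallskip
\noindent$\bullet$ {\it The comparison.} By Lemmas \ref{lreg} and \ref{ljump}, any random $\theta(w,m)$ that belongs to ${\cal V}_n$ with probability tending to 1 satisfies
\begin{equation}\label{expand}
D_n(\theta(w,m))=q(w)-w^\top{\cal Z}_n+S(m)+o_\PP(1)\big(1+\|w\|^2+|m|\big).
\end{equation}
Let $w^*=\lambda'(0)^{-1}V_0^{-1}{\cal Z}_n$. Then $w^*=O_\PP(1)$ and $q(w)-w^\top{\cal Z}_n=q(w-w^*)-q(w^*)$.

The number of design points in each half of each window tends to infinity in probability. Hence, with probability tending to 1, $\theta^*=\theta(w^*,m^*)$ is defined and belongs to ${\cal V}_n$. Also $\max_iF_1(X_i)=o_\PP(n^{1/2})$, because $F_1\in L^2(\varphi)$. So (\ref{shift}) gives $\max_i|\delta_{\theta^*}(X_i)|\le c$ with probability tending to 1, and then (\ref{minor}) gives
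\begin{equation}\label{compare}
D_n(\hat\theta_n)\le M_n(\hat\theta_n)-M_n(\theta^0)\le M_n(\theta^*)-M_n(\theta^0)=D_n(\theta^*).
\end{equation}
Put $\Xi=\|\hat w-w^*\|^2+|\hat m-m^*|$ and insert (\ref{expand}) at both ends of (\ref{compare}). Since $w^*$ and $m^*$ are $O_\PP(1)$, we obtain
$$
q(\hat w-w^*)+S(\hat m)-S(m^*)\le o_\PP(1)(1+\Xi).
$$
By (\ref{gap}), the left side is at least $\min(\kappa_0,\kappa)\,\Xi$, where $\kappa_0=\min_{\|w\|=1}q(w)>0$. Thus $\Xi/(1+\Xi)=o_\PP(1)$, that is, $\Xi=o_\PP(1)$. As $|\hat m-m^*|$ is an integer,
\begin{equation}\label{ident}
n^{1/2}(\hat\theta_{1n}-\theta_1^0)=w^*+o_\PP(1),\qquad\PP\big[\hat\theta_{2n}=(X_{1,m_1^*},\dots,X_{K,m_K^*})\big]\to1 .
\end{equation}
By (A1), $n(X_{k,j}-\tau_k^0)=O_\PP(1)$ for each fixed $j$. Since $w^*$ and $m^*$ are $O_\PP(1)$, (ii) follows.\fin

\subsection{Asymptotic distributions}
For $k=1,\dots,K$, let ${\cal P}_{k1}$ and ${\cal P}_{k2}$ be compound Poisson processes on $[0,\infty)$, started at $0$, with rate $\varphi(\tau_k^0)$. Their jumps are distributed as $\rho(\eps+d_k^0)-\rho(\eps)$ and $\rho(\eps-d_k^0)-\rho(\eps)$ respectively, and the $2K$ processes are independent. Let $\Pi_{k-}$ be the smallest minimizer of the right-continuous version of
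$$
{\cal P}_k(t)={\cal P}_{k1}(t)\ind_{t\ge0}+{\cal P}_{k2}(-t)\ind_{t\le0},
$$
and let $\Pi_-=(\Pi_{1-},\dots,\Pi_{K-})$. The following is Theorem 3.2 of Ciuperca (2007).

\begin{theorem}\label{th2}
Under the assumptions of Section 2,
\begin{equation}\label{linear}
n^{1/2}(\hat\theta_{1n}-\theta_1^0)=\lambda'(0)^{-1}V_0^{-1}{\cal Z}_n+o_\PP(1),
\end{equation}
and
$$
\big(n^{1/2}(\hat\theta_{1n}-\theta_1^0),\ n(\hat\theta_{2n}-\theta_2^0)\big)\overset{\cal L}{\longrightarrow}({\cal Z},\Pi_-),
$$
where ${\cal Z}\sim{\cal N}_{(K+1)d}\big(0,\E[\psi^2(\eps)]\lambda'(0)^{-2}V_0^{-1}\big)$ is independent of $\Pi_-$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{th2}.} Relation (\ref{linear}) is the first half of (\ref{ident}), and $w^*$ converges in law to ${\cal Z}$ by the central limit theorem.

\smallskip
\noindent$\bullet$ {\it The change-points.} Take independent Poisson processes on $\R$ with rates $\varphi(\tau_k^0)$, independent of $S$. Let $N_k(s)$ be the number of points of the $k$-th process in $(0,s]$ if $s\ge0$, and minus the number in $(s,0]$ if $s<0$. The processes $S_k(N_k(\cdot))$ are a realization of the ${\cal P}_k$. The minimizers of ${\cal P}_k$ are then the $s$ with $N_k(s)=m_k^*$, so
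$$
\Pi_{k-}\le s\iff m_k^*\le N_k(s).
$$
In the sample, put $N_{k,n}(s)=\#\{i:X_i\le\tau_k^0+s/n\}-\#\{i:X_i\le\tau_k^0\}$. In the same way,
$$
n(X_{k,m_k^*}-\tau_k^0)\le s\iff m_k^*\le N_{k,n}(s).
$$
Fix $t\in\R^K$, and read inequalities between vectors componentwise. By (\ref{ident}), the event $\{n(\hat\theta_{2n}-\theta_2^0)\le t\}$ agrees, up to probability $o(1)$, with
$$
A_n=\{m_k^*\le N_{k,n}(t_k)\text{ for all }k\}.
$$
The $|N_{k,n}(t_k)|$ are multinomial counts in disjoint intervals of probabilities $(\varphi(\tau_k^0)|t_k|+o(1))/n$. Hence $(N_{k,n}(t_k))_k$ converges in law to $(N_k(t_k))_k$. The vector $m^*$ is independent of the design and has a fixed law. Summing over its values gives $\PP[A_n]\to\PP[\Pi_-\le t]$.

\smallskip
\noindent$\bullet$ {\it Independence.} Let $Q_n$ be the law of $(X,\eps)$ given $X\notin W_n$. Put $(X_i',\eps_i')=(X_i,\eps_i)$ if $X_i\notin W_n$, and let $(X_i',\eps_i')$ be a new independent draw from $Q_n$ otherwise. Condition on the set of indices $i$ with $X_i\in W_n$, on the corresponding pairs $(X_i,\eps_i)$, and on the auxiliary errors. For large $n$ this determines $A_n$, while the conditional law of the new sample is always $Q_n^{\otimes n}$. The new sample is therefore independent of $A_n$.

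Let ${\cal Z}_n'$ and $w'$ be the analogues of ${\cal Z}_n$ and $w^*$ for the new sample. The summands of ${\cal Z}_n-{\cal Z}_n'$ are independent, are centered by (A3) and (C1), and vanish unless $X_i\in W_n$. Since $\PP[X\in W_n]\to0$,
$$
\E\|{\cal Z}_n-{\cal Z}_n'\|^2\le2\,\E[\psi^2(\eps)]\Big(\E[F_1^2(X)\ind_{X\in W_n}]+\PP[X\in W_n]\,\E[F_1^2(X)\mid X\notin W_n]\Big)\to0 .
$$
Thus $w'=n^{1/2}(\hat\theta_{1n}-\theta_1^0)+o_\PP(1)$. At every continuity point $z$ of the distribution function of ${\cal Z}$,
$$
\PP\big[w'\le z,\ n(\hat\theta_{2n}-\theta_2^0)\le t\big]=\PP[w'\le z]\,\PP[A_n]+o(1)\to\PP[{\cal Z}\le z]\,\PP[\Pi_-\le t].
$$
Slutsky's lemma completes the proof.\fin

\noindent{\bf Remark.} Assumption (C5) served only to make $m^*$ unique. Without it, $S$ has a finite non-empty set of minimizers, and $S(m)-\min S$ is at least a positive random multiple of the distance from $m$ to that set. Taking for $m^*$ a minimizer nearest to $\hat m$, the same comparison proves Theorem \ref{th1}(ii) and relation (\ref{linear}). This is of use for $\rho(x)=|x|$, because $|\eps+d_k^0|-|\eps|$ has atoms when $\eps$ has a positive density.

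\section{Appendix: Lemmas}
The first lemma is the classical convexity lemma (Andersen and Gill (1982), Pollard (1991, p.~187)), which we quote.

\begin{lemma}\label{lconv}
Let $C_n$ be random convex functions on $\R^p$ and let $C$ be a non-random real function. If $C_n(v)\to C(v)$ in probability for each $v$, then $\sup_{\|v\|\le1}|C_n(v)-C(v)|\to0$ in probability.
\end{lemma}

The other two lemmas hold under the assumptions of Section 2, with the notation of Section 3. We first vary the regression parameters.

\begin{lemma}\label{lreg}
For any random vectors $w_n$ with $\|w_n\|\le n^{1/2}a_n$,
$$
D_n(\theta_1^0+n^{-1/2}w_n,\theta_2^0)=q(w_n)-w_n^\top{\cal Z}_n+o_\PP(1)\big(1+\|w_n\|^2\big).
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lreg}.} The monotone function $\psi$ has countably many discontinuities. By (A2), it is a.s.\ continuous at $\eps$.

\smallskip
\noindent$\bullet$ {\it Linearization.} Write $\delta_u$ for $\delta_{(\theta_1^0+u,\theta_2^0)}$. By Taylor's formula, $\delta_u(x)+u^\top\dot f(x)$ equals $-\frac12u^\top\ddot f(x)u+o(\|u\|^2)$ for each $x$, and its modulus is at most $\frac12\|u\|^2F_2(x)$ for $\|u\|\le a_n$. Moreover, a.s., $\ell(\eps,v)-\ell(\eps,v')=(v-v')(\psi(\eps)+o(1))$ as $v,v'\to0$. Hence
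$$
\omega_n(X,\eps):=\sup_{0<\|u\|\le a_n}\frac{\big|\ell(\eps,\delta_u(X))-\ell(\eps,-u^\top\dot f(X))+\frac12\psi(\eps)\,u^\top\ddot f(X)u\big|}{\|u\|^2}
$$
tends to $0$ a.s.\ and is bounded by $L(\eps)F_2(X)$. So $\E\,\omega_n\to0$, and $n^{-1}\sum_i\omega_n(X_i,\eps_i)=o_\PP(1)$. By the law of large numbers, also $n^{-1}\sum_i\psi(\eps_i)\ddot f(X_i)=o_\PP(1)$. Taking $u=n^{-1/2}w_n$, we get
$$
D_n(\theta_1^0+n^{-1/2}w_n,\theta_2^0)=R_n(w_n)-w_n^\top{\cal Z}_n+o_\PP(1)\|w_n\|^2,
$$
where $R_n(w)=\sum_i\ell\big(\eps_i,-n^{-1/2}w^\top\dot f(X_i)\big)+w^\top{\cal Z}_n$ is convex in $w$.

\smallskip
\noindent$\bullet$ {\it One direction.} Fix a vector $v$, and put $b=-v^\top\dot f(X)$ and $b_i=-v^\top\dot f(X_i)$. For $r\ge0$,
$$
R_n(rv)=\int_0^rU_n(s)\,ds,\qquad U_n(s)=n^{-1/2}\sum_{i=1}^nb_i\big\{\psi\big(\eps_i+\chi(n^{-1/2}sb_i)\big)-\psi(\eps_i)\big\}.
$$
With $y=n^{-1/2}s$, we have $\E U_n(s)=s\,\E[b\,\lambda(\chi(yb))]/y$. By (C1) and (C4), $\lambda(\chi(x))/x$ is bounded and tends to $\lambda'(0)$ as $x\to0$. Since $\lambda'(0)\E b^2=2q(v)$, dominated convergence gives
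$$
\E U_n(s)=s\,\big(2q(v)+o(1)\big)\qquad\text{uniformly in }0<s\le n^{1/2}a_n .
$$
The variance of $U_n(s)$ is at most $\E\big[b^2\{\psi(\eps+\chi(yb))-\psi(\eps)\}^2\big]$. The integrand is bounded by $b^2L^2(\eps)$ and, for fixed $s$, tends to $0$ a.s. Thus $\E|U_n(s)-\E U_n(s)|$ is bounded uniformly in $n$ and $s$, and tends to $0$ for each $s$. By dominated convergence again,
$$
\Delta_n:=\int_0^\infty\frac{|U_n(s)-\E U_n(s)|}{1+s^2}\,ds
$$
satisfies $\E\Delta_n\to0$. Integrating $U_n$ over $[0,r]$ now yields, simultaneously for all $0\le r\le n^{1/2}a_n$,
\begin{equation}\label{ray}
|R_n(rv)-r^2q(v)|\le(1+r^2)\big(\Delta_n+o(1)\big).
\end{equation}

\noindent$\bullet$ {\it All directions.} Let $r_n=\max(1,\|w_n\|)$. Since (\ref{ray}) holds for all $r$ at once, it holds for the random value $r_n$. The random convex functions $v\mapsto r_n^{-2}R_n(r_nv)$ therefore converge in probability to $q(v)$ at each $v$. By Lemma \ref{lconv}, the convergence is uniform on the unit ball. Evaluating at $v=w_n/r_n$ gives $R_n(w_n)=q(w_n)+o_\PP(1)\,r_n^2$.\fin

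It remains to vary the change-points.

\begin{lemma}\label{ljump}
There are random variables $\gamma_n=o_\PP(1)$ such that, for all $\theta=\theta(w,m)\in{\cal V}_n$,
$$
|D_n(\theta)-D_n(\theta_1,\theta_2^0)-S(m)|\le\gamma_n\big(\|w\|^2+|m|\big).
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{ljump}.} Let $J=\{i:\sigma_i\ne0\}$. These are the $|m|$ observations that change phase when $\theta_2^0$ is replaced by $\theta_2$, and $S(m)=\sum_{i\in J}\ell(\eps_i,\sigma_i)$. The quantity to be bounded is therefore
$$
T=\Big|\sum_{i\in J}\big\{\ell(\eps_i,\delta_\theta(X_i))-\ell(\eps_i,\sigma_i)-\ell(\eps_i,\delta_{(\theta_1,\theta_2^0)}(X_i))\big\}\Big| .
$$
By the Lipschitz property of $\ell$, by (\ref{shift}), and by $|\delta_{(\theta_1,\theta_2^0)}|\le n^{-1/2}\|w\|F_1$,
$$
T\le\sum_{i\in J}L(\eps_i)\big(\eta_n+2n^{-1/2}\|w\|F_1(X_i)\big).
$$
Let $B\ge1$ be the supremum of the running averages of the $2K$ sequences $(L^2(\eps_{k,j}))_{j\ge1}$ and $(L^2(\eps_{k,-j}))_{j\ge0}$. It is finite by the strong law, and its law does not depend on $n$, so $B=O_\PP(1)$. As $L\ge1$,
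$$
\sum_{i\in J}L(\eps_i)\le\sum_{i\in J}L^2(\eps_i)\le B|m| .
$$
Let $\beta_n^2=n^{-1}\sum_{i=1}^nF_1^2(X_i)\ind_{X_i\in W_n}$, so that $\E\beta_n^2\to0$. Every $X_i$ with $i\in J$ lies in $W_n$, and the Cauchy--Schwarz inequality gives
$$
T\le\eta_nB|m|+2\beta_n\|w\|(B|m|)^{1/2}\le(\eta_n+\beta_n)B\,\big(\|w\|^2+|m|\big).
$$
The lemma holds with $\gamma_n=(\eta_n+\beta_n)B$.\fin

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.K., Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} 10, 1100--1120.

Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. {\it Ann. Statist.} 2, 1034--1039.

Chan, K.S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.} 21, 520--533.

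Ciuperca, G. (2007). The M-estimation in a multi-phase random nonlinear model. arXiv:0706.0153.

Ciuperca, G., Dapzol, N. (2008). Maximum likelihood estimator in a multi-phase random regression model. {\it Statistics} 42, 363--381.

Ferger, D., Rosar, N. (2025). Extended Argmin-theorems for multiple nets of multivariate c\`adl\`ag stochastic processes. arXiv:2512.06375.

Gr{\o}nneberg, S., Hermansen, G., Hjort, N.L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

Hinkley, D.V. (1970). Inference about the change-point in a sequence of random variables. {\it Biometrika} 57, 1--17.

Hjort, N.L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huber, P.J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35, 73--101.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. {\it Ann. Statist.} 26, 755--770.

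Kosorok, M.R. (2008). {\it Introduction to Empirical Processes and Semiparametric Inference.} Springer.

Koul, H.L., Qian, L. (2002). Asymptotics of maximum likelihood estimator in a two-phase linear regression model. {\it J. Statist. Plann. Inference} 108, 99--119.

Koul, H.L., Qian, L., Surgailis, D. (2003). Asymptotics of M-estimators in two-phase linear regression models. {\it Stochastic Process. Appl.} 103, 123--154.

Lan, Y., Banerjee, M., Michailidis, G. (2009). Change-point estimation under adaptive sampling. {\it Ann. Statist.} 37, 1752--1791.

Li, D., Ling, S. (2012). On the least squares estimation of multiple-regime threshold autoregressive models. {\it J. Econometrics} 167, 240--253.

Pollard, D. (1985). New ways to prove central limit theorems. {\it Econometric Theory} 1, 295--313.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\it Econometric Theory} 7, 186--199.

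Seijo, E., Sen, B. (2011). A continuous mapping theorem for the smallest argmax functional. {\it Electron. J. Stat.} 5, 421--439.

van der Vaart, A.W. (1998). {\it Asymptotic Statistics.} Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Ann. Math. Statist.} 20, 595--601.

Yao, Y.-C., Au, S.T. (1989). Least-squares estimation of a step function. {\it Sankhy\=a Ser. A} 51, 370--381.

\endgroup
\end{document}
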